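# Limits of report-based punitive policies in supply chains with IID linear demand

Claude

*Autonomous unpublished manuscript*

**Abstract.** A supplier that cannot see the market may set its wholesale price from the manufacturer's reports, and punish suspicious reports through later prices. Dhiman, Maurya, Kavitha and Sinha showed that this restores the full-information profit in the long run against stationary under-reporting. We study how much survives when the manufacturer can also over-report. Demand is linear, the market potential is IID on $L$ values, and prices may depend on all past reports but not on realized demand. For every such market and horizon, no policy earns more than $17/16$ times the profit of the best memoryless menu of price lotteries. An example shows that $17/16$ cannot be replaced by $1.01$. For every $L$ we also find the exact worst-case share of the full-information profit, which is asymptotically $2/L$, and the exact largest gain over a fixed price, which is $2L/(L+1)$. Independence is essential: in Markov markets the gain from memory is unbounded.

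## I. Introduction

In a supply chain with one supplier and one manufacturer, the manufacturer is usually the first to learn the state of the market. The supplier would like to charge more when the market is strong, so the manufacturer gains by describing it as weak.

Dhiman et al. [1] counter this with a surcharge proportional to the shortfall of the average report. Their Theorem 1 shows that a large enough surcharge deters every stationary under-reporting policy in the long-run game. They note that a *strategic* manufacturer, which also over-reports, defeats this surcharge. They suggest that finer observations are probably needed, and propose a second policy that monitors realized demand.

This leaves open how far the first approach can be improved. The supplier could test all report frequencies, use their order, randomize, or sell below cost as a reward. We bound all such policies at once. With linear demand and independent, identically distributed (IID) potentials, we prove the following for policies that do not use realized demand.

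- Memory, and hence punishment, raises the supplier's profit by at most one sixteenth over a menu offered afresh in every slot (Theorem 1).
- With $L=2,3,4,\dots$ market states, the worst-case share of the full-information profit is exactly $16/25$, $400/841$, $(580/941)^2,\dots$. A memoryless menu already guarantees this share. The largest gain over a fixed price is exactly the factor $2L/(L+1)$ (Theorem 2).
- A fixed price is optimal if the potentials, net of costs, lie within a factor $\sqrt2$ of each other. This threshold is sharp (Theorem 3).

We also construct Markov markets in which reports alone recover almost all of the full-information profit, while menus recover almost none (Theorem 4).

Several strands of earlier work are close. Jackson and Sonnenschein [2] showed that quotas linking many decisions can overcome incentive constraints. The relation between linking, undetectable lies and transfers is developed in [3]–[5], and the existence of suitable transfers goes back to Rochet [6]. Our Lemmas 1 and 4 adapt these known ideas. In delegation problems, linking can help substantially [7], or not at all under ambiguity about the joint law of the states [8]. Here the law is known and linking does help, but by a uniformly small amount.

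Our memoryless menus are sequential screening contracts with ex post participation [9], [10]; serving a low type at random at a discount appears in [10]. A fixed price earns half of the discriminatory profit when profits are concave on a common support [11]. Our demands have different supports, and then the tight guarantee is only $1/L$ [12]. To our knowledge, this factor $L$ was the best available bound on the gains in Theorems 1 and 2. Repeated supply chains in which demand or sales can be checked afterwards are studied in [13], [14].

## II. Model Description

We use the supply chain of [1]. The market potential in slot $t$ is $\phi_{I_t}$, where $\phi_1<\dots<\phi_L$. Except in Section VII, the states $I_t$ are IID with known probabilities $\sigma_i>0$.

**Demand and utilities:** At selling price $p$ the demand is $(\phi_i-\alpha p)^+$. The unit costs of the supplier and the manufacturer are $C_s$ and $C_m$. As in [1], we assume throughout:

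**A.** $\phi_1>\alpha(C_s+C_m)$.

For a wholesale price $q\ge0$, define the *net potential* and the *margin* by
$$\theta_i:=\phi_i-\alpha(C_s+C_m)>0,\qquad w:=\alpha(q-C_s).$$
The margin may be negative. After seeing the quote, the manufacturer sets its optimal selling price and sells $(\theta_i-w)^+/2$ units. It earns $u_i(w)/(4\alpha)$ and the supplier earns $v_i(w)/(2\alpha)$, where
$$u_i(w):=\big((\theta_i-w)^+\big)^2,\qquad v_i(w):=w(\theta_i-w)^+ .$$
We drop the constant factors. With full information the supplier quotes $w=\theta_i/2$ and earns $V^*:=\sum_i\sigma_i\theta_i^2/4$ per slot.

**Report-based policies:** The supplier commits to a policy for $T$ slots. In each slot the manufacturer sends a report from some finite set. The margin $W_t$ is any function of the reports up to slot $t$ and of the supplier's own randomness. The first policy of [1] is of this kind. The second is not, since it uses realized demand.

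The manufacturer knows the current and past states and the past quotes. It may send any report, and it maximizes its expected total profit. Since demand does not affect later quotes, the selling price above is optimal in every slot.

**Menus:** A *menu* is a memoryless policy. Each report selects a lottery over margins, and the lotteries are the same in every slot. The menus we construct consist of *offers* $(\eta,w)$ with $w\ge0$. Under such an offer the margin is $w$ with probability $\eta$, and is prohibitively high otherwise.

Let $V_{\rm fix}$, $V_{\rm menu}$ and $V_{\rm rep}$ be the suprema of the supplier's expected profit per slot over fixed prices, menus and report-based policies. The suprema also range over horizons and best responses. Clearly,
$$V_{\rm fix}\le V_{\rm menu}\le V_{\rm rep}\le V^*.$$
The ratio $V_{\rm rep}/V_{\rm menu}$ measures what punishments and rewards contribute.

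## III. Undetectable Misreporting

Fix a report-based policy and a best response. Define
$$\mu_j:=\frac1T\sum_{t\le T}\mathbb P(W_t\in\cdot\mid I_t=j),\qquad u_{ij}:=\int u_i\,d\mu_j .$$
The supplier earns $\sum_i\sigma_i\int v_i\,d\mu_i$ per slot. Lies that preserve the law of the state cannot be detected, and this restricts the $\mu_j$ (all proofs are in the Appendix).

**Lemma 1.** *(i) For every stochastic matrix $\{r_{ij}\}$ with $\sum_i\sigma_ir_{ij}=\sigma_j$ for all $j$,*
$$\sum_{i,j}\sigma_ir_{ij}u_{ij}\le\sum_i\sigma_iu_{ii}.$$
*(ii) There are $c_1,\dots,c_L\ge0$ such that $u_{ii}-c_i\ge\max\{0,\,u_{ij}-c_j\}$ for all $i,j$.* □

Thus any punishment scheme acts like a list of fees which the manufacturer bears but the supplier does not collect. To quantify the effect of these fees, put
$$\xi_i:=1/\theta_i,\qquad \xi_{L+1}:=0,\qquad b_i:=\xi_i\int v_i\,d\mu_i .$$

**Lemma 2.** *There are $Y_1,\dots,Y_L\ge0$ and $Y_{L+1}=1$ such that*
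$$Y_j\ \ge\ (1-a^2)Y_i+2(1+a)\,b_i(\xi_i-\xi_j) \tag{1}$$
*whenever $i<j\le L+1$, $a\ge0$ and $a^2+(\xi_j/\xi_i)^2\le1$.* □

For a menu the fees can be taken to be zero, and (1) then holds for all $a\in[0,1]$. In this inequality, punishment only shortens the admissible range of $a$. Note also that (1) remains valid if states are deleted and the rest are relabelled, keeping the terminal index.

## IV. The Gain from Punishment

We need two constructions. The first gives menus and the second gives policies with memory.

**Lemma 3.** *Let $N_1>0$ and $0\le\tau_1\le\dots\le\tau_L$, and set*
$$N_{i+1}=N_i+\tau_i(\xi_i-\xi_{i+1}),\qquad i\le L. \tag{2}$$
*Then some menu of offers earns the supplier $\theta_iN_i\tau_i/N_{L+1}^2$ in each state $i$. After a small price cut, it earns arbitrarily close to this however the manufacturer breaks ties.* □

**Lemma 4.** *Let $L=2$, and let $\mu_1,\mu_2$ be any two offers with $\int(u_2-u_1)\,d\mu_1<\int(u_2-u_1)\,d\mu_2$. Then $V_{\rm rep}\ge\sum_i\sigma_i\int v_i\,d\mu_i$.* □

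Our main result is the following.

**Theorem 1.** *(i) Consider any IID market, horizon, report-based policy and best response. Some menu of offers earns the supplier, in every state, at least $16/17$ of the policy's expected profit per slot in that state. In particular,*
$$V_{\rm rep}\le\tfrac{17}{16}\,V_{\rm menu}.$$
*(ii) For $\theta=(1,3)$ and $\sigma=(7/8,1/8)$, we have $V_{\rm rep}>1.01\,V_{\rm menu}$.* □

Thus the largest possible gain from punishment lies between $1\%$ and $6.25\%$. We do not determine its exact value. The upper bound holds for any number of states and any spread of the potentials.

The gain is small because a low price is worth most to the manufacturer in a strong market. A test on the reports can limit how often low prices are claimed, but the manufacturer then claims them in the slots where the supplier most wants a high price.

## V. Exact Worst-Case Profits

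Define $x_0=1$ and $x_i=x_{i-1}+1/x_{i-1}$. The sequence begins $1,\,2,\,\frac52,\,\frac{29}{10},\,\frac{941}{290}$. Squaring the recursion gives $2L+2\le x_L^2\le2L+2+\frac12\ln L$ for $L\ge1$.

**Theorem 2.** *Over all IID markets with $L$ states,*
$$\text{(i)}\quad\inf\frac{V_{\rm rep}}{V^*}=\inf\frac{V_{\rm menu}}{V^*}=\frac4{x_L^2},\qquad\quad\text{(ii)}\quad\sup\frac{V_{\rm rep}}{V_{\rm fix}}=\sup\frac{V_{\rm menu}}{V_{\rm fix}}=\frac{2L}{L+1}.$$
*The share in (i) is guaranteed by a menu that does not depend on $\sigma$.* □

Against stationary under-reporting, reports alone yield all of $V^*$ in the long run [1, Theorem 1]. Once over-reporting is possible, the guaranteed share falls to at most $2/(L+1)$, and punishment adds nothing to the guarantee.

When the market fluctuates moderately, reports have no value to the supplier.

**Theorem 3.** *(i) In an IID market with $\theta_L\le\sqrt2\,\theta_1$, we have $V_{\rm rep}=V_{\rm fix}=\frac14\big(\sum_i\sigma_i\theta_i\big)^2$.*

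*(ii) For every $h\in(\sqrt2,2)$, the IID market with $\theta=(1,h)$ has $V_{\rm rep}>V_{\rm fix}$ when $\sigma_1$ is small enough.* □

## VI. Numerical Study

Consider the first example of [1]. It has $C_s=C_m=10$, $\alpha=0.5$, potentials $(40,60,80)$ and $\sigma=(0.2,0.5,0.3)$. Here $\theta=(30,50,70)$, and $v_i$ is the actual profit since $2\alpha=1$.

| Policy | Supplier's profit per slot |
|---|---|
| Best fixed price, $q=62$ | $676$ |
| Menu: $q=65$ surely, or $q=50$ with probability $9/16$ | $682.5$ |
| Any report-based policy | at most $685$ |
| Full information | $725$ |

Under the menu, only the lowest state takes the lottery. For the third row, put $g_i=u_{i+1}-u_i$. Lemma 1(ii) gives $\int g_i\,d\mu_{i+1}\ge\int g_i\,d\mu_i$, so
$$V_{\rm rep}\le\max_w(0.2v_1-0.05g_1)+\max_w(0.5v_2+0.05g_1-0.1125g_2)+\max_w(0.3v_3+0.1125g_2).$$
The $i$-th function is concave for $w\le\theta_i$ and nonpositive beyond. The maxima are $0$, $188.125$ and $496.875$, attained at $w=20$, $27.5$ and $27.5$.

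So reports can recover at most $9$ of the $49$ units lost to asymmetric information. The menu recovers $6.5$ of them without any punishment.

## VII. Markets with Advance Notice

Lemma 1 lets the manufacturer relabel a state at the moment it occurs. This can fail when strong markets are foreshadowed, because the supplier can then require early bookings.

**Theorem 4.** *For every $\varepsilon>0$ there is a market whose potentials form a finite, irreducible, periodic Markov chain with the following properties. Over long horizons, some report-based policy earns at least $(1-\varepsilon)V^*$ per slot under every best response, while no menu earns more than $\varepsilon V^*$. Here $V^*$ is computed from the stationary law.* □

Thus neither Theorem 1(i) nor Theorem 2(ii) extends to Markov markets with a constant independent of $L$.

## VIII. Conclusions

With linear demand and IID potentials, the report-based approach of [1] cannot in general recover the full-information profit from a strategic manufacturer. Whatever test the supplier applies to the reports, a memoryless menu earns at least $16/17$ as much. Larger gains require something else, such as realized demand or dependence over time. The exact constant in Theorem 1, and its analogue for nonlinear demand, remain open.

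## IX. Appendix

**Proof of Lemma 1.** (i) Consider the following deviation. In each slot the manufacturer independently draws a fictitious state $J_t$ from row $I_t$ of $\{r_{ij}\}$. It reports as its best response would if the states had been $J_1,\dots,J_t$, but sets its selling price for the true state.

The $J_t$ are IID with law $\sigma$. Hence $(J_t,W_t)$ has the law that $(I_t,W_t)$ has under the best response. Also, $W_t$ depends only on $J_1,\dots,J_t$ and on independent randomness, so $I_t$ and $W_t$ are conditionally independent given $J_t$. The deviation therefore earns $\sum_{i,j}\sigma_ir_{ij}u_{ij}$ per slot, which cannot exceed $\sum_i\sigma_iu_{ii}$.

(ii) We use Rochet's argument [6]. Give the edge $i\to j$ the length $u_{ii}-u_{ij}$. Apply (i) with $\sigma_ir_{ij}$ equal to a small constant on the edges of a simple cycle, and with the remaining mass on the diagonal. This shows that no cycle has negative length.

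Let $c_i$ be $u_{11}$ plus the shortest distance from $i$ to $1$. Then $c_1=u_{11}$, and the triangle inequality gives $u_{ii}-c_i\ge u_{ij}-c_j$. Taking $i=1$ gives $c_j\ge u_{1j}\ge0$. Taking $j=1$ gives $u_{ii}-c_i\ge u_{i1}-u_{11}\ge0$. □

**Proof of Lemma 2.** For $i\le L$, set $Y_i=\xi_i^2(u_{ii}-c_i)\ge0$. By Lemma 1(ii),
$$Y_j\ge\int\big((1-w\xi_j)^+\big)^2\,d\mu_i-c_i\xi_j^2 .$$
This also holds for $j=L+1$, where both sides equal $1$. Put $X=(1-w\xi_i)^+$ and $\delta=w(\xi_i-\xi_j)$. For every real $w$,
$$\big((1-w\xi_j)^+\big)^2\ge(1-a^2)X^2+2(1+a)X\delta .$$
This is trivial if $X=0$. Otherwise the left side is $(X+\delta)^2$, and the difference of the two sides is $(\delta-aX)^2$.

Now integrate against $\mu_i$. We have $\int X^2d\mu_i=\xi_i^2u_{ii}$ and $\int X\delta\,d\mu_i=b_i(\xi_i-\xi_j)$. Since $c_i\xi_j^2\le(1-a^2)c_i\xi_i^2$, inequality (1) follows. □

**Proof of Lemma 3.** Let $\ell_i(\xi)=N_i+\tau_i(\xi_i-\xi)$. The function equal to $\ell_i$ on $[\xi_{i+1},\xi_i]$ is continuous by (2), and convex because $\tau$ is nondecreasing. It therefore equals $\max_i\ell_i$, and in particular $0<\ell_i(0)\le N_{L+1}$. Use the offers
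$$\eta_i=\big(\ell_i(0)/N_{L+1}\big)^2,\qquad w_i=\tau_i/\ell_i(0).$$
In state $j$, offer $i$ gives the manufacturer $\theta_j^2\big(\ell_i(\xi_j)^+\big)^2/N_{L+1}^2$. This is maximal at $i=j$, and the supplier then earns $\eta_jv_j(w_j)=\theta_jN_j\tau_j/N_{L+1}^2$.

If all margins are multiplied by $1-\varepsilon$, state $j$ compares the lines at $(1-\varepsilon)\xi_j$. For small $\varepsilon$ this point lies in $(\xi_{j+1},\xi_j)$, where every maximizing line coincides with $\ell_j$. □

**Proof of Lemma 4.** Issue $\lfloor\sigma_1T\rfloor$ tickets for $\mu_1$ and $T-\lfloor\sigma_1T\rfloor$ tickets for $\mu_2$. The manufacturer must spend one ticket in each slot.

Let $f_{ij}$ be the expected fraction of slots with state $i$ and ticket $j$. Under any strategy, $|f_{12}-f_{21}|\le1/T$. The manufacturer's profit per slot is therefore
$$\sum_i\sigma_iu_{ii}-f_{12}\,(u_{11}+u_{22}-u_{12}-u_{21})+O(1/T),$$
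and the bracket is positive by hypothesis. Matching the ticket to the state whenever possible gives $f_{12}\to0$, by the law of large numbers. Hence every best response has $f_{12},f_{21}\to0$ as $T\to\infty$, which proves the claim. □

**Proof of Theorem 1, Part (i).** Offers never lose money, so we may delete the states with $b_i\le0$. If none remains, there is nothing to prove. Otherwise relabel the rest as $1,\dots,L$.

For $s>0$, define recursively $N_1=s$ and $\tau_i=\max_{k\le i}b_k/N_k$, with $N_{i+1}$ given by (2). These numbers are continuous in $s$, and $N_i\tau_i\ge b_i$. By Lemma 3, it suffices to find $s$ with $N_{L+1}^2\le17/16$.

*Step 1: links.* Call $i$ *tight* if $i=L+1$ or $N_i\tau_i=b_i$. A *link* is a pair $i<j$ of tight indices with $\tau_i=\dots=\tau_{j-1}$. Index $1$ is tight, and $\tau$ increases only at tight indices, so consecutive tight indices form a link. To a link we attach
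$$\rho=\xi_j/\xi_i,\qquad \gamma=\tau_i\xi_i/N_i,\qquad e=N_j/N_i-1=\gamma(1-\rho).$$
Call the link *short* if $e^2+\rho^2\le1$ and *long* if $e^2+\rho^2\ge1$.

Being short is equivalent to $\gamma^2\le(1+\rho)/(1-\rho)$. A link nested inside another has no larger $\gamma$ and no smaller $\rho$. Hence a link nested inside a short link is short.

*Step 2: choice of $s$.* Let $\mathcal A$ be the set of $s$ for which a sequence of short links joins $1$ to $L+1$. Let $\mathcal B$ be the set of $s$ for which some link is long. Together they cover $(0,\infty)$. Each is closed in $(0,\infty)$, being a finite union of sets defined by equalities and weak inequalities between continuous functions.

For large $s$ every link has $\gamma\le\xi_1\max_kb_k/s^2<1$, so $s\in\mathcal A$. For small $s$ the first link has $e\ge b_1(\xi_1-\xi_2)/s^2>1$, so $s\in\mathcal B$. Since $(0,\infty)$ is connected, we can fix $s\in\mathcal A\cap\mathcal B$. By Step 1, every link between consecutive tight indices is then short.

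*Step 3: comparison with the policy.* Put $E_i=N_i^2-Y_i$, so that $E_i\le N_i^2$. On a link we have $b_i(\xi_i-\xi_j)=eN_i^2$, and (1) becomes
$$E_j\le(1-a^2)E_i+(e-a)^2N_i^2,\qquad 0\le a\le\sqrt{1-\rho^2}. \tag{3}$$
On a short link we may take $a=e$, which gives
$$E_j\le(1-e^2)E_i. \tag{4}$$

Choose a long link $(k,l)$ with $l-k$ minimal, and let $e,\rho,\gamma$ now refer to it. Applying (4) from $l$ onwards gives $E_{L+1}\le E_l^+$. Also, $N_{L+1}\ge N_k+\tau_k\xi_k=(1+\gamma)N_k$. We claim that
$$17E_l\le(1+\gamma)^2N_k^2. \tag{5}$$
Given (5), we get $N_{L+1}^2-1=E_{L+1}\le N_{L+1}^2/17$, as required. We prove (5) in two cases.

**Case 1: $e\ge8/5$.** The link is not short, so some tight $j$ lies strictly between $k$ and $l$. By minimality, the links $(k,j)$ and $(j,l)$ are short. Their parameters $e',e''\le1$ satisfy $(1+e')(1+e'')=1+e$, so $1+e\le4$.

Two uses of the AM–GM inequality give $(1-e')(1-e'')\le(2-\sqrt{1+e})^2$. Using (4) twice, together with $\gamma\ge e$ and $\sqrt{1+e}>1.61$, we obtain
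$$\frac{E_l}{(1+\gamma)^2N_k^2}\le\frac{(1-e'^2)(1-e''^2)}{(1+e)^2}\le\Big(\frac2{\sqrt{1+e}}-1\Big)^2<\Big(\frac{39}{161}\Big)^2<\frac1{17}.$$

**Case 2: $e<8/5$.** Take $a=\sqrt{1-\rho^2}$. Since the link is long, $a\le e$. By (3), $E_l\le(\rho^2+(e-a)^2)N_k^2$. It therefore suffices to show that
$$\sqrt{17\big(\rho^2+(e-a)^2\big)}\le1+\frac e{1-\rho}\qquad\text{for all }e\in[a,8/5].$$
For fixed $\rho$, the left side is convex in $e$ and the right side is affine. So we only check the endpoints.

At $e=a$, put $g=a/(1-\rho)\ge1$, so that $\rho=(g^2-1)/(g^2+1)$. Then
$$\frac{\rho}{1+g}=\frac{g-1}{g^2+1}\le\frac1{2+2\sqrt2}<\frac1{\sqrt{17}}.$$

At $e=8/5$, put $y=\rho/(1-\rho)$, so that the right side is $2.6+1.6y$. Since $a\ge1-\rho$ and $5\rho^2-6\rho+2>0$,
$$1-a=\frac{\rho^2}{1+a}\le\frac{\rho^2}{2-\rho}\le\frac y5 .$$
The square of the left side is therefore
$$17\big(0.36+3.2(1-a)\big)\le6.12+10.88y=(2.6+1.6y)^2-(0.8-1.6y)^2 .$$
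This proves (5).

**Part (ii).** We have $v_1\le u_2/24$ everywhere, because $(3-w)^2-24w(1-w)=(5w-3)^2$. Under any menu $u_{21}\le u_{22}$, so $\int v_1\,d\mu_1\le u_{22}/24$. Hence
$$8V_{\rm menu}\le\max_w\Big(v_2+\frac7{24}u_2\Big)=\frac{54}{17}.$$
For $w\le1$ we have $u_2-u_1=8-4w$. Lemma 4 therefore applies to the offers $(\eta,3/5)$ and $(1,9/10)$ for every $\eta<11/14$. Thus
$$8V_{\rm rep}\ge7\cdot\frac{11}{14}\cdot0.24+1.89=3.21>1.01\cdot\frac{54}{17}.\qquad\Box$$

**Proof of Theorem 2.** Let $\beta_i=4b_i\xi_i$ be the share of the full-information profit earned in state $i$, and let $\rho_i=\xi_{i+1}/\xi_i$. For $0\le a_i\le1-\rho_i^2$, inequality (1) gives
$$Y_{i+1}\ge(1-a_i^2)Y_i+\tfrac12(1+a_i)(1-\rho_i)\beta_i. \tag{6}$$

**Part (i), the menu.** Put $\tau_i=\sum_{k\le i}\theta_k/x_{k-1}$ and $N_i=x_i-\tau_i\xi_i$. Then $N_1=1$, and (2) holds with $N_{L+1}=x_L$.

The number $z=\tau_i\xi_i$ lies in $[1/x_{i-1},\,x_i-1]$. The concave function $z(x_i-z)$ is at least $1$ at both ends of this interval. By Lemma 3, the menu earns $\theta_i^2z(x_i-z)/x_L^2\ge\theta_i^2/x_L^2$ in state $i$. Hence $V_{\rm menu}\ge4V^*/x_L^2$.

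**Part (i), the worst markets.** Take $\theta_i=M^i$ with $M\ge2$, and $a_i=(1-\rho_i^2)/x_{i-1}^2$. Iterating (6) gives
$$1\ge\sum_i\lambda_i\beta_i,\qquad\lambda_i:=\tfrac12(1+a_i)(1-\rho_i)\prod_{j>i}(1-a_j^2)>0 .$$
The $\lambda_i$ do not depend on $\sigma$ or on the policy. Choosing $\sigma_i\propto\lambda_i/\theta_i^2$ gives $V_{\rm rep}/V^*\le1/\sum_i\lambda_i$.

As $M\to\infty$, we have $4\sum_i\lambda_i\to Z_L$, where $Z_0=0$ and
$$Z_i=(1-x_{i-1}^{-4})Z_{i-1}+2(1+x_{i-1}^{-2}).$$
Here $Z_1=4=x_1^2$, and by induction $Z_i=x_{i-1}^2+2+x_{i-1}^{-2}=x_i^2$.

**Part (ii), the upper bound.** Write $z_{ki}=\xi_i/\xi_k$. The fixed margin $\theta_k/2$ earns the share $z_{ki}(2-z_{ki})$ in each state $i\ge k$, and a nonnegative share in the others. Define recursively
$$\nu_i=\Big(\beta_i-\sum_{k<i}\nu_kz_{ki}(2-z_{ki})\Big)^+ .$$
Then $\int v_i\,d\mu_i\le\sum_k\nu_kv_i(\theta_k/2)$ for every $i$. So the policy earns at most $V_{\rm fix}\sum_k\nu_k$, and it remains to bound this sum.

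Delete the states with $\nu_i=0$ and relabel the rest as $1,\dots,n$, with $\xi_{n+1}=0$. Define $\rho_i$ and $z_{ki}$ for the new labels. Now $\beta_i=\sum_{k\le i}\nu_kz_{ki}(2-z_{ki})$. Put
$$a_i=\frac{1-\rho_i^2}{i},\qquad G_i=\frac{2i}{i+1},\qquad\omega_i=1-\frac{\rho_i^2}{i+1}.$$
Then $G_i(1-a_i^2)\ge G_{i-1}$ and $G_i(1+a_i)/2=\omega_i$. Multiplying (6) by $G_i$ and summing gives
$$G_n\ge\sum_i\omega_i(1-\rho_i)\beta_i=\sum_k\nu_kS_k,\qquad S_k:=\sum_{i=k}^n(z_{ki}-z_{k,i+1})(2-z_{ki})\,\omega_i .$$
Since $G_n\le2L/(L+1)$, it suffices to prove $S_k\ge1$.

Fix $k$. For a constant $\kappa$, consider the affine functions
$$F_i(z)=(2-z)\omega_i-(1+\kappa)+\kappa z(1+\rho_i).$$
If $F_i(z_{ki})\ge0$ for all $i\ge k$, then telescoping gives
$$S_k\ge\sum_{i=k}^n(z_{ki}-z_{k,i+1})\big(1+\kappa-\kappa(z_{ki}+z_{k,i+1})\big)=(1+\kappa)-\kappa=1 .$$
Note that $F_i(0)=1-\kappa-2\rho_i^2/(i+1)$ and $F_i(1)=\rho_i\big(\kappa-\rho_i/(i+1)\big)$.

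- If $k\ge2$ or $\rho_1\le2/3$, take $\kappa=1/3$. For $i\ge2$ both endpoint values are nonnegative. The index $i=1$ occurs only when $k=1$, and then $z_{11}=1$ and $F_1(1)\ge0$.
- If $k=1$ and $\rho_1>2/3$, take $\kappa=1/2$. Then $F_i(1)\ge0$ for all $i$, and $F_i(0)\ge0$ for $i\ge3$. For $i=2$, we have $z_{12}=\rho_1>1/2$ and $F_2(1/2)=(1-\rho_2)(1+2\rho_2)/4\ge0$.

**Part (ii), tightness.** Take $\theta_i=M^i$ with $M\ge2$, and $\sigma_i=C/\theta_i^2$, where $C$ normalizes. Apply Lemma 3 with $N_i=i$ and $\tau_i=1/(\xi_i-\xi_{i+1})$. These $\tau_i$ are nondecreasing and at least $\theta_i$, so
$$V_{\rm menu}\ge C\sum_{i\le L}\frac i{(L+1)^2}=\frac{CL}{2(L+1)}.$$
A fixed margin $w\ge0$ earns $C\sum_iw\xi_i(1-w\xi_i)^+$. The first nonzero term of the sum is at most $1/4$, and the later ones are at most $M^{-1},M^{-2},\dots$. Hence
$$\sum_iw\xi_i(1-w\xi_i)^+\le\frac14+\frac1{M-1}. \tag{7}$$
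Letting $M\to\infty$ completes the proof. □

**Proof of Theorem 3, Part (i).** Let $m=\sum_i\sigma_i\theta_i$, and note that $m/2<\theta_1$. The convex function $H(w)=w^2+\sum_j\sigma_ju_j(w)$ has zero derivative at $m/2$. Its minimum therefore satisfies
$$H_{\min}=\sum_j\sigma_j\theta_j^2-\frac{m^2}2,\qquad H_{\min}\le H(\theta_L/2)\le\frac{\theta_L^2}2\le\theta_1^2 .$$
For all $i$ and $w$,
$$2v_i(w)+u_i(w)-\sum_j\sigma_ju_j(w)\le\theta_i^2-H_{\min}.$$
Indeed, the left side equals $\theta_i^2-H(w)$ if $w\le\theta_i$, and is nonpositive otherwise.

Integrate against $\sigma_i\mu_i$ and sum over $i$. The terms in $u$ contribute a nonnegative amount, by Lemma 1(i) with $r_{ij}=\sigma_j$. Hence the supplier earns at most $m^2/4$, which is the profit of the fixed margin $m/2$.

**Part (ii).** For $w\le1$ we have $u_2-u_1=(h-1)(h+1-2w)$. So Lemma 4 applies to the offers $(\eta,w)$ and $(1,h/2)$ whenever $0\le w<h/2$ and $\eta<1/(h+1-2w)$. The profit in state 1 can then approach
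$$f(w)=\frac{w(1-w)}{h+1-2w}.$$
We have $f(h/2)=v_1(h/2)$ and $f'(h/2)=1-h^2/2<0$. Hence $V_{\rm rep}$ exceeds the profit of the fixed margin $h/2$ by at least $\sigma_1\delta$, for some $\delta>0$ depending only on $h$.

A fixed margin $w\le1$ earns $w(m-w)$. This improves on $h/2$ by at most $(h-m)^2/4=\sigma_1^2(h-1)^2/4$. A fixed margin above $1$ sells only in state 2, so it does not improve on $h/2$. The claim follows for small $\sigma_1$. □

**Proof of Theorem 4.** *The market.* Fix $n$ and $M\ge2$, and divide time into blocks of $n+1$ slots. Each block independently receives a label $K\in\{0,\dots,n\}$, with $\mathbb P(K=k)=M^{-2k}$ for $k\ge1$. Thus $\mathbb P(K=0)>1/2$.

If $K=k\ge1$, the last slot of the block has net potential $M^k$. All other net potentials are distinct numbers in $(0,1/M)$. They encode the position within the block and, if $K\ge1$, the value of $K$ from position $K$ onwards. This is a finite, irreducible, periodic Markov chain. Its full-information profit per block lies between $n/4$ and $n/4+(n+1)/(4M^2)$.

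*The policy.* Consider $B$ blocks. The manufacturer may make at most one booking per block, at a position $k\le n$. It may make at most $\lfloor BM^{-2k}\rfloor$ bookings at position $k$ in total. Such a booking gives the margin $M^k/2$ in the last slot of the block. All other quotes are prohibitive.

Given the manufacturer's information, a booking at position $k$ has one of three values.

- If $K=k$, it is worth $M^{2k}/4$ to each firm.
- If $1\le K<k$, it is worth nothing.
- If no label has yet appeared, it is worth at most $2\sum_{j>k}M^{-2j}M^{2j}\le2n$ to the manufacturer.

There are at most $2B/M^2$ bookings, and the supplier never loses money. So, under any strategy, the supplier's expected profit is at least the manufacturer's minus $4nB/M^2$.

By booking whenever a label appears and the quota permits, the manufacturer earns $nB/4-o(B)$. Hence every best response gives the supplier at least $n/4-4n/M^2-o(1)$ per block as $B\to\infty$.

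*Menus.* By (7), a fixed price earns at most $1/4+1/(M-1)+(n+1)/(4M^2)$ per block. The best profit of a menu depends only on the frequencies of the states. By Theorem 2(ii), it is at most twice this amount. Choosing $n>2/\varepsilon$, then $M$ large, and then $B$ large proves the theorem. □

## References

[1] M. Dhiman, A. Maurya, V. Kavitha and P. Sinha, "Punitive policies to combat misreporting in dynamic supply chains," arXiv:2504.13780, 2025.

[2] M. O. Jackson and H. F. Sonnenschein, "Overcoming incentive constraints by linking decisions," *Econometrica*, vol. 75, 2007.

[3] H. Matsushima, K. Miyazaki and N. Yagi, "Role of linking mechanisms in multitask agency with hidden information," *Journal of Economic Theory*, vol. 145, 2010.

[4] J. Renault, E. Solan and N. Vieille, "Dynamic sender–receiver games," *Journal of Economic Theory*, vol. 148, 2013.

[5] I. Ball and D. Kattwinkel, "Quota mechanisms: finite-sample optimality and robustness," arXiv:2309.07363.

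[6] J.-C. Rochet, "A necessary and sufficient condition for rationalizability in a quasi-linear context," *Journal of Mathematical Economics*, vol. 16, 1987.

[7] A. Frankel, "Delegating multiple decisions," *American Economic Journal: Microeconomics*, vol. 8, 2016.

[8] T. McGovern, J. B. Napp and W. Zheng, "Prior-free delegation," arXiv:2609.31529, 2026.

[9] D. Krähmer and R. Strausz, "Optimal sales contracts with withdrawal rights," *Review of Economic Studies*, vol. 82, 2015.

[10] D. Bergemann, F. Castro and G. Weintraub, "The scope of sequential screening with ex post participation constraints," *Journal of Economic Theory*, vol. 188, 2020.

[11] D. Bergemann, F. Castro and G. Weintraub, "Third-degree price discrimination versus uniform pricing," arXiv:1912.05164.

[12] D. A. Malueg and C. M. Snyder, "Bounding the relative profitability of price discrimination," *International Journal of Industrial Organization*, vol. 24, 2006.

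[13] Z. J. Ren, M. A. Cohen, T. H. Ho and C. Terwiesch, "Information sharing in a long-term supply chain relationship: the role of customer review strategy," *Operations Research*, vol. 58, 2010.

[14] N. Shamir and Y. Yehezkel, "Sales information transparency and trust in repeated vertical relationships," *Manufacturing & Service Operations Management*, 2023.
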